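\documentclass[12pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Finite Termination of Centralized Circumcentered-Reflection Methods by Over-Relaxation Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guigues, Behling, and Henarejos recently proposed relaxed versions of the centralized circumcentered-reflection method (cCRM), and obtained finite termination by also perturbing the constraints. We ask whether over-relaxation achieves this by itself when the feasible set has nonempty interior. For two convex sets, and for any number of sets under the most violated distance control, we show that a run with fixed over-relaxation either terminates or converges to a point whose normal cone has dimension at least three. Hence the method is finite on every pair of smooth sets and on every planar problem; dimension three admits counterexamples. For two sets of class $C^{1,\alpha}$, relaxation parameters $1+\eps_k\in[1,9/8]$ guarantee termination if and only if $\limsup_k\eps_k^{(1+\alpha)^{-k}}=1$. For two sets in which a ball rolls freely, we determine the worst-case number of iterations up to constants, and we obtain a logarithmic bound when one set is strongly convex. The underlying principle is that over-relaxation turns superlinear Fej\'er monotone methods into finite ones. It also applies to Newton's method for convex inequalities.
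\end{abstract}

\section{Introduction}

The convex feasibility problem asks for a point in the intersection $C$ of closed convex sets $C_1,\ldots,C_m\subseteq\R^n$. Projection methods approach $C$ from outside and may never reach it, even when it has interior points. The usual remedy is to aim at slightly shrunken sets, or to lengthen each step by a prescribed amount. The user must then supply a sequence of margins, which has to be matched to the unknown size of $C$ or sent to zero slowly.

The centralized circumcentered-reflection method (cCRM) \cite{cCRM} accelerates alternating projections by a circumcenter computation. Its successive version ScCRM \cite{ScCRM} applies the cCRM operator $T_k$ of one pair of sets at each iteration. Guigues, Behling, and Henarejos \cite{GBH} introduced the relaxed iteration
\begin{equation}\label{iter}
z^{k+1}=z^k+\lambda_k\bigl(T_k(z^k)-z^k\bigr),\qquad \lambda_k=1+\eps_k,
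\end{equation}
and proved that it converges when $\eps_k$ stays in a compact subset of $(-1,1/8)$. For finite termination they turned to another algorithm, PRScCRM, which applies the same update to linearizations of perturbed constraints $f_i+\eta_k\le0$. In their random ellipsoid experiments, however, the unperturbed over-relaxed method already meets the stopping tolerance after two or three iterations. This suggests a question: \emph{does \eqref{iter} with $\eps_k>0$ terminate by itself?}

We answer this question when $C$ has nonempty interior. With $\eps_k$ bounded away from zero, the iteration can fail to terminate only by converging to a point where the normal cone of $C$ has dimension at least three. This holds for two arbitrary sets, and for any number of sets under the most violated distance control. Failure in dimension three does occur. For two smooth sets very little over-relaxation is needed, and we identify exactly the sequences $(\eps_k)$ that suffice. They include the choice $\eps_k=1/k$ of \cite[Algorithm~1]{GBH}.

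We also count iterations. Suppose that a ball of radius $\rho$ rolls freely inside each of two sets, and that their intersection contains a ball of radius $\delta$ centered at distance $D$ from $z^0$. If $\eps\le\eps_k\le1/8$ with $\eps>0$, an exactly feasible point is found within
\[
\frac{4D^2}{\rho\delta}+68\ln\frac{288D}{\eps\delta}
\]
iterations, and both terms are needed. If one set is strongly convex, as an ellipsoid is, the dependence on $1/\delta$ becomes logarithmic. The method uses none of $\rho$, $\delta$, and $D$.

Section~\ref{sec:prelim} fixes the notation and reviews earlier work. Section~\ref{sec:finite} proves finite termination, first for abstract Fej\'er monotone iterations and then for two and for several sets. Section~\ref{sec:vanish} treats vanishing over-relaxation, and Section~\ref{sec:count} gives the iteration bounds. Section~\ref{sec:examples} shows by examples that the results are sharp, and Section~\ref{sec:concl} concludes.

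\section{Preliminaries}\label{sec:prelim}

For a nonempty closed convex set $A\subseteq\R^n$, we write $P_A$ for the projection, $R_A=2P_A-I$ for the reflection, and $N_A(p)$ for the normal cone at $p\in A$. The dimension of a cone is that of its linear span. Balls $B(u,\rho)$ are closed. We assume throughout that
\[
B(\widehat x,\delta)\subseteq C:=\bigcap_{i=1}^mC_i\quad\text{with }\delta>0,\qquad z^0\notin C,
\]
and we set
\[
D:=\|z^0-\widehat x\|,\qquad \nu:=\delta/D\in(0,1),\qquad \phi(u):=\max_i\dist(u,C_i).
\]
A sequence $(z^k)$ is Fej\'er monotone with respect to $C$ if $\|z^{k+1}-s\|\le\|z^k-s\|$ for all $k$ and all $s\in C$. Such a sequence is bounded, and it converges if it has a cluster point in $C$. The following facts are classical; the first goes back to \cite{GPR}.

\begin{lemma}[Consequences of an interior ball]\label{lem:ball}
\leavevmode
\begin{enumerate}
\item[(i)] $\dist(u,C)\le\|u-\widehat x\|\,\phi(u)/\delta$ for all $u\in\R^n$.
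\item[(ii)] If $A\supseteq B(\widehat x,\delta)$ is closed and convex and $v\in N_A(p)$, then $\ip{v}{p-\widehat x}\ge\delta\|v\|$. In particular, $N_A(p)$ is pointed, that is, it contains no line.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\phi=\phi(u)>0$, the point $(\delta u+\phi\widehat x)/(\delta+\phi)$ is a convex combination of $P_{C_i}(u)$ and $\widehat x+(\delta/\phi)(u-P_{C_i}(u))\in B(\widehat x,\delta)$. It thus lies in every $C_i$, which gives (i). For (ii), test the normal cone inequality at $\widehat x+\delta v/\|v\|$.
\end{proof}

\subsection{Circumcentered-Reflection Methods and Finite Termination}

Motzkin and Schoenberg \cite{MS} proved that reflections solve a system of linear inequalities with full-dimensional solution set in finitely many steps. Goffin \cite{Goffin} extended this to relaxation parameters close to $2$, where the required closeness depends on the angles of the polyhedron. With a fixed parameter below $2$, that method can zigzag forever around a narrow planar wedge. For nonlinear constraints, finite methods commonly rely on perturbations or additive step corrections \cite{MPH,Fukushima,DPI,BWWX}; see \cite{BT} for a recent result of perceptron type. Kolobov, Reich, and Zalas \cite{KRZ} showed that such additive terms may decrease to zero at any rate slower than geometric. They call these terms overrelaxations. In the present paper, over-relaxation always means the multiplicative factor in \eqref{iter}. Without perturbations, the Douglas--Rachford algorithm is finite in certain structured settings \cite{BDNP}, and F\"alt and Giselsson \cite{FG} give conditions under which generalized alternating projections on smooth convex sets either terminate or converge linearly.

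Circumcentered reflections originate in \cite{CRM}. For two smooth sets with a common interior point, cCRM converges superlinearly \cite{cCRM}. Bello-Cruz \cite{Quad} obtained a quadratic rate under further smoothness, and Barros \cite{Barros} studied more general centralizations. The finite circumcenter methods that we know for general convex inequalities are PACA \cite{PACA} and PRScCRM \cite{GBH}, both analyzed with nonsummable perturbations.

Let $X,Y$ be closed convex sets with $X\cap Y\ne\varnothing$. The cCRM step from $z$ computes
\begin{equation}\label{points}
x=P_X(z),\quad y=P_Y(x),\quad p=P_X(y),\quad w=\tfrac12(y+p),\quad q=P_Y(w),
\end{equation}
and returns the circumcenter $t$ of $w$, $R_X(w)$, and $R_Y(w)$. Note that $P_X(w)=p$.

\begin{lemma}[The cCRM step -- Lemmas 2.2 and 2.3 in \cite{cCRM}]\label{lem:step}
If $y\in X$, then $t=w=y\in X\cap Y$. Otherwise $w\notin X\cup Y$, $\ip{w-p}{w-q}\le0$, and $t$ is the projection of $w$ onto
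\[
\{u:\ip{w-p}{u-p}\le0,\ \ip{w-q}{u-q}\le0\}\supseteq X\cap Y.
\]
\end{lemma}

Since $t$ is equidistant from $w$, $2p-w$, and $2q-w$, we also have
\begin{equation}\label{tangent}
\ip{w-p}{t-p}=\ip{w-q}{t-q}=0,
\qquad \max\{\|t-p\|,\|t-q\|\}\le\|t-w\|.
\end{equation}

\begin{definition}[Runs]\label{def:run}
A \textbf{run} is a sequence generated by \eqref{iter} with $0\le\eps_k\le1/8$, where $T_k$ is the cCRM step for $X=C_{\ell(k)}$ and $Y=C_{r(k)}$. If $m=2$, we require $\{\ell(k),r(k)\}=\{1,2\}$, in either order. If $m\ge3$, we use the \textbf{most violated distance control}
\[
\ell(k)\in\operatorname*{argmax}_i\dist(z^k,C_i),\qquad
r(k)\in\operatorname*{argmax}_i\dist\bigl(P_{C_{\ell(k)}}(z^k),C_i\bigr).
\]
The \textbf{length} of the run is $K:=\inf\{k:z^k\in C\}$. The run is \textbf{finite} if $K<\infty$, in which case it is constant from index $K$ on.
\end{definition}

Parameters that enter $[0,1/8]$ only eventually, such as $1/k$, are covered by discarding the first iterations. We write $x^k,y^k,p^k,w^k,q^k,t^k$ for the points computed from $z^k$, and put $d_k:=\dist(z^k,C)$ and
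\[
\Delta_k^2:=\|z^k-x^k\|^2+\|x^k-y^k\|^2+\|y^k-w^k\|^2+\|w^k-t^k\|^2 .
\]
The next lemma is the descent argument of \cite{GBH}, with all four displacements retained.

\begin{lemma}[Descent estimate]\label{lem:descent}
For every run, every $k$, and every $s\in C$, the six points computed from $z^k$ lie in $B(s,\|z^k-s\|)$, and
\begin{equation}\label{descent}
\|z^{k+1}-s\|^2\le\|z^k-s\|^2-\tfrac12\Delta_k^2,\qquad
\|t^k-z^k\|\le2\Delta_k\le2d_k .
\end{equation}
The run converges to some $z^\star\in C$, and $e_k:=\|z^k-z^\star\|$ satisfies $d_k\le e_k\le2d_k$. Moreover,
\begin{equation}\label{eb}
\dist(t^k,C)\le\phi(t^k)/\nu .
\end{equation}
\end{lemma}

\begin{proof}
Let $s\in C_{\ell(k)}\cap C_{r(k)}$. Each move $u\mapsto u'$ along the chain $z^k,x^k,y^k,w^k,t^k$ is a projection, or half of a projection step, onto a convex set containing $s$. Hence
\begin{equation}\label{move}
\|u'-s\|^2\le\|u-s\|^2-\|u'-u\|^2 .
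\end{equation}
This locates the six points and gives $\|t^k-s\|^2\le\|z^k-s\|^2-\Delta_k^2$, so $\Delta_k\le d_k$. The Cauchy--Schwarz inequality gives $\|t^k-z^k\|\le2\Delta_k$. Therefore
\begin{align*}
\|z^{k+1}-s\|^2&=\lambda_k\|t^k-s\|^2-\eps_k\|z^k-s\|^2+\lambda_k\eps_k\|t^k-z^k\|^2\\
&\le\|z^k-s\|^2-\lambda_k(1-4\eps_k)\Delta_k^2,
\end{align*}
which proves \eqref{descent}. Thus $\Delta_k\to0$. Under either control, $\phi(z^k)\le\|z^k-x^k\|+\|x^k-y^k\|\to0$, so the run converges to a point of $C$. Fej\'er monotonicity with $s=P_C(z^k)$ gives $e_k\le2d_k$. Finally, \eqref{eb} follows from Lemma~\ref{lem:ball}(i) and $\|t^k-\widehat x\|\le D$.
\end{proof}

\section{Finite Termination of Over-Relaxed cCRM and Over-Relaxed Successive cCRM}\label{sec:finite}

We first isolate the mechanism, which involves no circumcenters. We then apply it to two sets and to the successive method.

\subsection{Over-Relaxed Fej\'er Monotone Sequences}

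When $\eps_k\ge0$, the unrelaxed point lies between two consecutive iterates:
\begin{equation}\label{between}
\lambda_k(t^k-z^\star)=\eps_k(z^k-z^\star)+(z^{k+1}-z^\star).
\end{equation}
A Fej\'er monotone sequence approaches its limit along normal directions. This is known; see \cite{BKW}, and \cite{MS,Goffin} for related polyhedral arguments. Since the normal cone is pointed, the two terms on the right of \eqref{between} cannot cancel. The result is a multidimensional form of the fact that an over-relaxed Newton step overshoots a simple root.

\begin{theorem}[Superlinear steps force termination]\label{thm:principle}
Let $(z^k)$ be any sequence in $\R^n\setminus C$ that is Fej\'er monotone with respect to $C$ and converges to $z^\star\in C$. Suppose that $z^{k+1}=z^k+\lambda_k(t^k-z^k)$ for some points $t^k$ and some $\lambda_k=1+\eps_k\ge1$, and let $e_k=\|z^k-z^\star\|$. Then all cluster points of $(z^k-z^\star)/e_k$ belong to $N_C(z^\star)$, and for all large $k$,
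\begin{equation}\label{key}
\eps_ke_k+e_{k+1}\le\frac{2\lambda_k}{\nu}\dist(t^k,C).
\end{equation}
In particular, if $\dist(t^k,C)=o(e_k)$, then $\eps_k\to0$.
\end{theorem}

\begin{proof}
Let $N=N_C(z^\star)$. For $s\in C$ we have $\|z^\star-s\|\le\|z^k-s\|$, that is, $2\ip{z^k-z^\star}{s-z^\star}\le e_k^2$. Dividing by $e_k$ proves the first claim. By compactness of the unit sphere, $v^k:=P_N(z^k-z^\star)$ satisfies $\|z^k-z^\star-v^k\|=o(e_k)$.

Put $M_k=\eps_ke_k+e_{k+1}$ and $u^k=(\eps_kv^k+v^{k+1})/\lambda_k\in N$. By \eqref{between},
\[
\lambda_k\|t^k-z^\star-u^k\|=o(M_k).
\]
By Lemma~\ref{lem:ball}(ii) and $\|z^\star-\widehat x\|\le D$,
\[
\lambda_k\|u^k\|\ge\frac1D\ip{\eps_kv^k+v^{k+1}}{z^\star-\widehat x}
\ge\nu\bigl(\eps_k\|v^k\|+\|v^{k+1}\|\bigr)=(\nu-o(1))M_k .
\]
Since $u^k\in N$, we have $\dist(z^\star+u^k,C)=\|u^k\|$. Hence $\lambda_k\dist(t^k,C)\ge(\nu-o(1))M_k$, which gives \eqref{key}. If $\dist(t^k,C)=o(e_k)$, then $\eps_k/(1+\eps_k)\to0$.
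\end{proof}

As a first application, consider the Newton method for inequalities \cite{Pshenichnyi,Robinson}. The finite variants in \cite{MPH,Fukushima} add a correction or a perturbation. Under the assumptions below, any fixed over-relaxation is enough.

\begin{corollary}[Over-relaxed Newton method]
Let $f_1,\ldots,f_m:\R^n\to\R$ be convex and differentiable, with $\max_if_i(\widehat x)<0$. Let $\lambda\in(1,2)$ and $z^{k+1}=z^k+\lambda(t^k-z^k)$, where $t^k$ is the projection of $z^k$ onto
\[
\{u:f_i(z^k)+\ip{\nabla f_i(z^k)}{u-z^k}\le0,\ i=1,\ldots,m\}.
\]
Then $\max_if_i(z^k)\le0$ for some $k$.
\end{corollary}

\begin{proof}
Let $f=\max_if_i$ and $C=\{f\le0\}$, and suppose that no iterate is in $C$. The polyhedra contain $C$. Hence $\|t^k-z^k\|\le\dist(z^k,C)$ and, for $s\in C$,
\[
\|z^{k+1}-s\|^2\le\|z^k-s\|^2-\lambda(2-\lambda)\|t^k-z^k\|^2 .
\]
Thus $f_i(z^k)\le\|\nabla f_i(z^k)\|\,\|t^k-z^k\|\to0$, and the sequence converges to some $z^\star\in C$. The gradients are continuous, so $\max\{f(t^k),0\}=o(e_k)$. Convexity on the segment $[t^k,\widehat x]$ gives
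\[
\dist(t^k,C)\le\|t^k-\widehat x\|\max\{f(t^k),0\}/|f(\widehat x)|=o(e_k),
\]
which contradicts Theorem~\ref{thm:principle}.
\end{proof}

\subsection{Over-Relaxed cCRM for Two Convex Sets}

To cover nonsmooth sets, we rescale an infinite run around its limit. Translate so that $z^\star=0$. Let $Q_i$ be the tangent cone of $C_i$ at $0$, let $N_i=N_{C_i}(0)$ be its polar, and let $N=N_C(0)$. Since $C$ has interior points, $N=N_1+\cdots+N_m$ \cite[Corollary~23.8.1]{Rock}. Consequently,
\begin{equation}\label{polar}
N\cap Q_1\cap\cdots\cap Q_m=\{0\}.
\end{equation}
The sets $e_k^{-1}C_i$ increase with $k$ and their union is dense in $Q_i$, so their projections converge pointwise to $P_{Q_i}$. By nonexpansiveness, along any subsequence,
\begin{equation}\label{blowup}
u^k/e_k\to u\quad\Longrightarrow\quad P_{C_i}(u^k)/e_k\to P_{Q_i}(u).
\end{equation}

\begin{lemma}[The limiting step]\label{lem:limit}
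Consider an infinite run with $m\ge2$, $z^\star=0$, and $\dim N\le2$. Suppose that, along a subsequence, $(\ell(k),r(k))=(\ell,r)$ is constant and
\[
\eps_k\to\eps>0,\qquad z^k/e_k\to\zeta,\qquad z^{k+1}/e_{k+1}\to\zeta',\qquad e_{k+1}/e_k\to\beta .
\]
Then $\tau:=(\eps\zeta+\beta\zeta')/(1+\eps)$ is a nonzero element of $N$, and
\[
\tau=P_{Q_r}P_{Q_\ell}(\zeta)\in Q_\ell\cap Q_r .
\]
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:principle}, $\zeta$ and $\zeta'$ are unit vectors in the pointed cone $N$. Hence $\tau\in N\setminus\{0\}$. By \eqref{between}, $t^k/e_k\to\tau$. Let $\bar x,\bar y,\bar p,\bar w,\bar q$ be the points \eqref{points} for $z=\zeta$, $X=Q_\ell$, and $Y=Q_r$. By \eqref{blowup}, they are the limits of $x^k/e_k,\ldots,q^k/e_k$.

Suppose that $\bar y\notin Q_\ell$. By Lemma~\ref{lem:step} applied to the cones, the vectors $\bar w-\bar p\in N_\ell$ and $\bar w-\bar q\in N_r$ are nonzero and have nonpositive inner product. As $N$ is pointed, they are linearly independent, so they form a basis of the span of $N$. Projection onto a cone gives $\bar w-\bar p\perp\bar p$ and $\bar w-\bar q\perp\bar q$. Passing to the limit in \eqref{tangent}, we find that $\tau$ is orthogonal to both basis vectors. Then $\tau=0$, a contradiction.

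Hence $\bar y\in Q_\ell\cap Q_r$, and so $\dist(y^k,C_\ell)=\|y^k-p^k\|=o(e_k)$. Lemma~\ref{lem:ball}(i), applied to the pair $C_\ell,C_r$, gives $\dist(y^k,C_\ell\cap C_r)=o(e_k)$. By \eqref{move}, $\|t^k-y^k\|\le2\dist(y^k,C_\ell\cap C_r)$. Therefore $\tau=\bar y$.
\end{proof}

\begin{theorem}[Finite termination for two sets]\label{thm:two}
Let $m=2$ and $\limsup_k\eps_k>0$. If the run is infinite, then $\dim N_C(z^\star)\ge3$. In particular, every run is finite if both sets have $C^1$ boundaries.
\end{theorem}

\begin{proof}
Suppose that the run is infinite and $\dim N\le2$. By compactness, some subsequence satisfies the hypotheses of Lemma~\ref{lem:limit}. Then $0\ne\tau\in N\cap Q_1\cap Q_2$, contrary to \eqref{polar}. If the boundaries are $C^1$, each $N_i$ is a ray or $\{0\}$, so $\dim N\le2$.
\end{proof}

\subsection{Over-Relaxed Successive cCRM}

With more than two sets, $\tau$ may violate a third constraint, so one limiting step no longer yields a contradiction. We show that two consecutive limiting steps are incompatible with the control rule.

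\begin{theorem}[Finite termination for several sets]\label{thm:many}
Let $m\ge3$ and $\liminf_k\eps_k>0$. If the run is infinite, then $\dim N_C(z^\star)\ge3$. In particular, every run is finite in each of the following cases:
\begin{itemize}
\item[A)] $n\le2$;
\item[B)] the sets have $C^1$ boundaries, and no point of $C$ lies on three of these boundaries.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that the run is infinite and $\dim N\le2$. Choose a subsequence such that Lemma~\ref{lem:limit} applies both to the indices $k$ and to the indices $k+1$. This gives two limiting steps, from $\zeta$ to $\zeta'$ and from $\zeta'$ to $\zeta''$. Let $U$ be the set of unit vectors in $N_1\cup\cdots\cup N_m$.

\medskip
\textbf{Step 1: The control rule in the limit.} Let $\bar x=P_{Q_\ell}(\zeta)$. By \eqref{blowup}, $\ell$ maximizes $\dist(\zeta,Q_i)$ and $r$ maximizes $\dist(\bar x,Q_i)$. Both maxima are positive by \eqref{polar}: we have $\zeta\in N\setminus\{0\}$, and $\bar x\in\bigcap_iQ_i$ would give $\tau=\bar x\in\bigcap_iQ_i$.

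Every unit vector $c\in N_i$ satisfies $\ip{c}{u}\le\dist(u,Q_i)$. If $u\notin Q_i$, equality holds when $c$ is the direction of $u-P_{Q_i}(u)$. Hence
\[
\bar x=\zeta-\ip{a}{\zeta}a,\qquad \tau=\bar x-\ip{b}{\bar x}b,
\]
where $a\in N_\ell$ maximizes $\ip{\cdot}{\zeta}$ over $U$, $b\in N_r$ maximizes $\ip{\cdot}{\bar x}$ over $U$, and both maxima are positive. Since $\tau\in Q_\ell$, we have $0\ge\ip{a}{\tau}=-\ip{b}{\bar x}\ip{a}{b}$. Thus $\ip{a}{b}\ge0$.

\medskip
\textbf{Step 2: Each step turns by more than a right angle.} The nonzero vectors $a$ and $\bar x$ are orthogonal and lie in the span of $N$, which is therefore a plane. Choose a polar angle $\theta$ in this plane so that $N$ is the sector $0\le\theta\le\Phi$, with $\Phi<\pi$.

We have $0<|\theta(\zeta)-\theta(a)|<\pi/2$. Let $\sigma$ be the sign of $\theta(\zeta)-\theta(a)$. Then $\bar x$ has polar angle $\psi:=\theta(a)+\sigma\pi/2$. The relations $\ip{b}{\bar x}>0$, $\ip{a}{b}\ge0$, and $\tau\ne0$ give
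\[
0<\sigma\bigl(\theta(b)-\theta(a)\bigr)<\pi/2 .
\]
As $\tau\in N$ is the component of $\bar x$ orthogonal to $b$, it follows that $\theta(\tau)=\theta(b)+\sigma\pi/2$. Since $b$ is not closer to $\zeta$ than $a$ is, $\sigma\theta(b)>\sigma\theta(\zeta)$. Finally, $\theta(\tau)$ lies between $\theta(\zeta)$ and $\theta(\zeta')$, because $\tau$ is a nonnegative combination of $\zeta$ and $\zeta'$. Altogether,
\begin{equation}\label{chain}
\sigma\theta(a)<\sigma\theta(\zeta)<\sigma\theta(b)<\sigma\psi<\sigma\theta(b)+\pi/2\le\sigma\theta(\zeta').
\end{equation}
In particular $\psi\in[0,\Phi]$, so $\theta(b)$ is a nearest point of $\theta(U)$ to $\psi$.

\medskip
\textbf{Step 3: Two consecutive steps.} Let $a',b',\psi',\sigma'$ be the corresponding objects for the second step. Two turns of more than $\pi/2$ in the same direction do not fit in $N$, so $\sigma'=-\sigma$. Reversing the orientation if necessary, take $\sigma=1$. Applying \eqref{chain} to both steps gives
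\[
\theta(b')>\psi'=\theta(a')-\pi/2>\theta(\zeta')-\pi/2\ge\theta(b).
\]
The nearest-point properties of $\theta(b)$ and $\theta(b')$ then yield
\[
\psi\le\tfrac12\bigl(\theta(b)+\theta(b')\bigr)\le\psi' .
\]
This means $\theta(a')-\theta(a)\ge\pi$, which contradicts $\Phi<\pi$. In cases A) and B), $\dim N\le2$ holds automatically.
\end{proof}

\section{Vanishing over-relaxation}\label{sec:vanish}

We now allow $\eps_k\to0$. For $\alpha\in(0,1]$, a closed convex set $A$ with interior points is of class $C^{1,\alpha}$ if its boundary is locally the graph of a function with $\alpha$-H\"older gradient. Taylor's formula then gives
\begin{equation}\label{taylor}
\dist(u,A)=O(\|u-c\|^{1+\alpha})
\end{equation}
for $u$ in the tangent hyperplane at a boundary point $c$, uniformly for $u$ and $c$ in a bounded set.

\begin{theorem}[Characterization of the terminating relaxation sequences]\label{thm:seq}
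Let $\alpha\in(0,1]$ and let $(\eps_k)$ be any sequence in $[0,1/8]$. The following are equivalent:
\begin{itemize}
\item[A)] every run with these parameters, on every pair of sets of class $C^{1,\alpha}$ with a common interior point, is finite;
\item[B)] $\displaystyle\limsup_{k\to\infty}\eps_k^{(1+\alpha)^{-k}}=1$.
\end{itemize}
If $\alpha=1$ and B) fails, there is an infinite run on a halfplane and the epigraph of a parabola.
\end{theorem}

\begin{proof}
\textbf{Step 1: B) implies A).} Consider an infinite run. By Lemma~\ref{lem:step} and \eqref{tangent}, either $t^k\in C$, or $t^k$ lies in the tangent hyperplanes at $p^k$ and $q^k$, within distance $\Delta_k\le e_k$ of these points. By \eqref{taylor} and \eqref{eb}, $\dist(t^k,C)=O(e_k^{1+\alpha})$. Theorem~\ref{thm:principle} gives $H>0$ such that
\[
\eps_ke_k+e_{k+1}\le He_k^{1+\alpha}
\]
for all large $k$. Put $u_k=He_k^\alpha$. There is $k_0$ such that $u_{k_0}<1$, and such that $\eps_k\le u_k$ and $u_{k+1}\le u_k^{1+\alpha}$ for $k\ge k_0$. Hence $\eps_k^{(1+\alpha)^{-k}}\le u_{k_0}^{(1+\alpha)^{-k_0}}<1$ for $k\ge k_0$, and B) fails.

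\medskip
\textbf{Step 2: An instance for the converse.} Suppose that B) fails, and let $c=\alpha/12$. There are $\omega\in(0,1)$ and $k_0$ such that
\[
\eps_k\le\omega_k:=\omega^{(1+\alpha)^k}\le c\qquad\text{for all }k\ge k_0 .
\]
Set $\sigma=8^{-k_0}$, $\beta=\sigma/4$, and
\[
f(s)=\tfrac18\bigl(s^2+\beta(\sigma s+|s|^{1+\alpha})\bigr),\qquad
X=\operatorname{epi}f,\qquad Y=\R\times(-\infty,0].
\]
Both sets are of class $C^{1,\alpha}$. They have a common interior point because $f(0)=0<f'(0)$.

Let $z=(s,0)$ with $0<s\le1$. Then $z\notin X$, and $x=(\xi_1,f(\xi_1))$, where $\xi_1\in(0,s)$ solves $\xi_1+f(\xi_1)f'(\xi_1)=s$. Next $y=(\xi_1,0)$, and $p=(\xi,f(\xi))$, where $\xi\in(0,\xi_1)$ solves $\xi+f(\xi)f'(\xi)=\xi_1$. Since $f'\le11/32$ on $[0,1]$, we have $s\le(1+(11/32)^2)^2\xi\le4\xi/3$.

By \eqref{tangent}, $t$ is the point where the tangent at $p$ meets the horizontal axis. Thus $t=(\gamma\xi,0)$, with
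\[
\gamma=1-\frac{f(\xi)}{\xi f'(\xi)}
=\frac{\xi+\beta\alpha\xi^\alpha}{2\xi+\beta\bigl(\sigma+(1+\alpha)\xi^\alpha\bigr)} .
\]
A step with parameter $\eps\ge0$ therefore leads to a point $(s^+,0)$ with
\begin{equation}\label{splus}
\bigl(\tfrac34\gamma-\eps\bigr)s\le s^+<s .
\end{equation}

\textbf{Step 3: The run from $(1,0)$ is infinite.} We show by induction that $z^k=(s_k,0)$ with $s_k>0$. If $s\ge\sigma$, then $\xi\ge3\beta$ and $\gamma\ge1/3$, so $s^+\ge s/8$. Hence $s_k\ge8^{-k}$ for $k\le k_0$. For every $s\in(0,1]$,
\[
\gamma\ge\min\Bigl\{\frac12,\frac{\alpha\xi^\alpha}{\sigma+2\xi^\alpha}\Bigr\}
\ge\frac\alpha3\min\Bigl\{1,\frac{\xi^\alpha}{\sigma}\Bigr\}
\ge\frac\alpha4\min\Bigl\{1,\frac{s^\alpha}{\sigma}\Bigr\}.
\]
With $v_k:=cs_k^\alpha/\sigma$, this gives $\frac34\gamma\ge2\min\{c,v_k\}$ at iteration $k$. We have $v_{k_0}\ge c\ge\omega_{k_0}$. If $k\ge k_0$ and $v_k\ge\omega_k$, then \eqref{splus} gives $s_{k+1}\ge\omega_ks_k>0$, and so $v_{k+1}\ge\omega_k^{1+\alpha}=\omega_{k+1}$. No iterate is feasible, and A) fails.
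\end{proof}

Condition B) excludes only doubly exponential decay. It admits $\eps_k=2^{-k}$ and $\eps_k=1/k!$, as well as sequences that equal $1/k$ on an arbitrarily sparse infinite set and vanish elsewhere. By comparison, the additive terms in \cite{KRZ}, which apply to more general problems, are assumed to be monotone and slower than every geometric sequence.

\section{Iteration bounds}\label{sec:count}

The preceding arguments use compactness and do not bound the length of a run. In this section $m=2$, and we make them quantitative under the following standard curvature conditions (see, e.g., \cite{LG}).

\begin{definition}[Smooth and strongly convex sets]
A closed convex set $A$ has \textbf{rolling radius} $\rho>0$ if $B(c-\rho a,\rho)\subseteq A$ for every boundary point $c$ and every unit vector $a\in N_A(c)$. It is \textbf{strongly convex with radius} $\bar\rho$ if it is the intersection of a nonempty family of balls of radius $\bar\rho$.
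\end{definition}

Ellipsoids have both properties. Assume that $C_1$ and $C_2$ have rolling radius $\rho$. A point $u$ of the tangent hyperplane at $c$ is within $\|u-c\|^2/(2\rho)$ of $B(c-\rho a,\rho)$. Hence Lemma~\ref{lem:step} and \eqref{tangent} give
\begin{equation}\label{quad}
\phi(t^k)\le\min\{\Delta_k,\ \Delta_k^2/(2\rho)\}.
\end{equation}
The sets also have every smaller rolling radius, in particular
\[
\rho_0:=\min\{\rho,\ D/\nu\}.
\]

\subsection{A single over-relaxed step}

The next theorem places no positive lower bound on the parameters after index $k$. All later steps may be plain cCRM steps.

\begin{theorem}[One over-relaxed step suffices]\label{thm:one}
Let $C_1$ and $C_2$ have rolling radius $\rho$. If
\begin{equation}\label{trigger}
0<d_k\le\eps_k\nu^2\rho_0/18
\end{equation}
for some $k$, then the run has length
\[
K\le k+1+\Bigl\lceil\log_2\frac{18}{\eps_k\nu^2}\Bigr\rceil .
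\]
\end{theorem}

\begin{proof}
We may assume that $\rho=\rho_0$. Put $e=e_k$ and $h=\eps_k\nu^2e/9$. From $e\le2d_k\le\eps_k\nu^2\rho/9$ and $\nu^2\rho\le\delta$ we obtain
\begin{equation}\label{small}
e\le\delta/2,\qquad e^2\le\rho h,\qquad h\le\rho .
\end{equation}

\textbf{Step 1: Expansion in normal vectors.} Call $(c,a)$ a contact if $c\in B(z^\star,e)$ is a boundary point of $C_1$ or $C_2$, and $a$ is a unit normal vector to that set at $c$. By Lemma~\ref{lem:ball}(ii), each contact satisfies $\ip{a}{z^\star-\widehat x}\ge\delta-e\ge\delta/2$. Hence, for contacts $(c_i,a_i)$ and coefficients $\mu_i\ge0$,
\begin{equation}\label{mass}
\frac\nu2\sum_i\mu_i\le\Bigl\|\sum_i\mu_ia_i\Bigr\|\le\sum_i\mu_i .
\end{equation}

Let $j\ge k$. The vectors $z^j-x^j$, $x^j-y^j$, and $y^j-w^j$ are normal vectors at $x^j$, $y^j$, and $p^j$, respectively. By Lemma~\ref{lem:step}, $w^j-t^j$ is a nonnegative combination of normal vectors at $p^j$ and $q^j$. All these base points lie in $B(z^\star,e)$ by Lemma~\ref{lem:descent}. Thus $z^j-z^{j+1}=\lambda_j(z^j-t^j)$ is a nonnegative combination of contact normals.

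Summing over $j$ expands $z^k-z^\star$ and $z^{k+1}-z^\star$ in contact normals. The coefficients are summable, by \eqref{mass} applied to the partial sums, and those of $z^k-z^\star$ add up to at least $e$. Now \eqref{between} gives
\[
t^k-z^\star=\sum_i\mu_ia_i,\qquad \mu_i\ge0,\qquad
M:=\sum_i\mu_i\ge\frac{\eps_k}{\lambda_k}e\ge\frac89\eps_ke .
\]

\textbf{Step 2: The ball $B(z^\star,h)$ lies in one of the sets.} By \eqref{mass},
\[
\sum_i\mu_i\ip{a_i}{t^k-z^\star}=\|t^k-z^\star\|^2\ge\nu^2M^2/4 .
\]
So some contact $(c,a)$ satisfies $\ip{a}{t^k-z^\star}\ge\nu^2M/4\ge2h$. On the other hand, \eqref{quad} and \eqref{small} give
\[
\ip{a}{t^k-c}\le\phi(t^k)\le e^2/(2\rho)\le h/2 .
\]
Hence $\ip{a}{c-z^\star}\ge3h/2$, and
\[
\|z^\star-(c-\rho a)\|^2\le e^2-3\rho h+\rho^2\le(\rho-h)^2 .
\]
Therefore $B(z^\star,h)\subseteq B(c-\rho a,\rho)$, and the latter ball lies in one of the two sets. Call this set $A$ and the other $A'$.

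\medskip
\textbf{Step 3: Termination.} For $j\ge k$ we have $d_j\le d_k\le\rho\nu/2$. By \eqref{descent}, \eqref{eb}, and \eqref{quad},
\[
d_{j+1}\le\dist(t^j,C)+\eps_j\|t^j-z^j\|\le\frac{d_j^2}{2\rho\nu}+\frac{d_j}{4}\le\frac{d_j}{2}.
\]
Take $j=k+\lceil\log_2(18/(\eps_k\nu^2))\rceil$. Then $e_j\le2d_j\le h$. The points $z^j$, $P_{A'}(z^j)$, and $z^{j+1}$ thus lie in $B(z^\star,h)\subseteq A$. By Lemma~\ref{lem:step}, $t^j=P_{A'}(z^j)$ for either order of the two sets. If $z^j\notin A'$, then $z^{j+1}$ is obtained from this boundary point by moving along the inner normal a distance at most $h\le\rho$. So $z^{j+1}$ lies in a rolling ball of $A'$. In either case $z^{j+1}\in C$.
\end{proof}

\subsection{Global bounds}

It remains to bound the time needed to reach \eqref{trigger}.

\begin{theorem}[Length of a run]\label{thm:count}
Let $C_1$ and $C_2$ have rolling radius $\rho$, and let $\eps_k\ge\eps>0$ for all $k$. Set
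\[
\kappa:=\frac{D^2}{\rho\delta},\qquad \Lambda:=\ln\frac{288D}{\eps\delta}.
\]
Then:
\begin{itemize}
\item[A)] $K\le4\kappa+68\Lambda$;
\item[B)] if one of the sets is strongly convex with radius $\bar\rho$, then
\[
K\le100\,\frac{\bar\rho}{\rho}\ln(1+\kappa)+68\Lambda .
\]
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{descent}, \eqref{eb}, and \eqref{quad},
\begin{equation}\label{prog}
d_{k+1}^2\le d_k^2-\tfrac12\Delta_k^2,\qquad
d_k\le2\Delta_k+\dist(t^k,C)\le2\Delta_k+\frac{\Delta_k^2}{2\rho_0\nu}.
\end{equation}
One of the last two terms is at least $d_k/2$. Hence
\begin{equation}\label{delta}
\Delta_k^2\ge\min\{d_k^2/16,\ \rho_0\nu d_k\}.
\end{equation}
Let $K_1$ be the first index with $d_k\le16\rho_0\nu$. For $k\ge K_1$ we obtain $d_{k+1}^2\le\frac{31}{32}d_k^2$, and so
\begin{equation}\label{geom}
d_k\le16\rho_0\nu\exp\bigl(-(k-K_1)/64\bigr).
\end{equation}
At $k=K_1+\lceil64\Lambda\rceil$, either $z^k\in C$ or \eqref{trigger} holds. Since $\log_2(18/(\eps\nu^2))\le3\Lambda$ and $\Lambda\ge3$, Theorem~\ref{thm:one} gives
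\[
K\le K_1+67\Lambda+3\le K_1+68\Lambda .
\]
If $\rho_0=D/\nu$, then $K_1=0$. We may therefore assume that $\rho_0=\rho$ and $K_1\ge1$.

\medskip
A) For $k<K_1$, \eqref{prog} and \eqref{delta} give $d_{k+1}^2\le d_k^2-\rho\nu d_k/2$, so $d_{k+1}\le d_k-\rho\nu/4$. As $d_0\le D$, we obtain $K_1\le4D/(\rho\nu)=4\kappa$.

\medskip
B) Let $A$ be the strongly convex set and $A'$ the other one. Note that $\bar\rho\ge\rho$. Put $u=P_A(t^k)$, $u'=P_{A'}(t^k)$, and $c=P_C(u')$. We claim that
\begin{equation}\label{holder}
\dist(t^k,C)\le\phi(t^k)+\sqrt{8\bar\rho\,\phi(t^k)} .
\end{equation}
This is clear if $u'\in C$. Otherwise $(u'+c)/2$ belongs to $A'$ and is closer to $u'$ than $c$ is, so it does not belong to $A$. Its distance from $(u+c)/2$ is at most $\phi(t^k)$. By the parallelogram law in each ball defining $A$,
\[
B\Bigl(\frac{u+c}{2},\frac{\|u-c\|^2}{8\bar\rho}\Bigr)\subseteq A .
\]
Hence $\|u-c\|^2\le8\bar\rho\,\phi(t^k)$, which proves \eqref{holder}.

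Combining \eqref{quad}, \eqref{prog}, and \eqref{holder} gives $d_k\le(3+2\sqrt{\bar\rho/\rho})\Delta_k\le5\sqrt{\bar\rho/\rho}\,\Delta_k$. Thus $d_{k+1}^2\le(1-\rho/(50\bar\rho))d_k^2$ for all $k$, and
\[
16\rho\nu<d_{K_1-1}\le D\exp\Bigl(-\frac{(K_1-1)\rho}{100\bar\rho}\Bigr).
\]
Therefore $K_1\le1+100(\bar\rho/\rho)\ln(\kappa/16)\le100(\bar\rho/\rho)\ln(1+\kappa)$.
\end{proof}

The bounds on $K_1$ and the estimate \eqref{geom} use no positive lower bound on $\eps_k$. For $\eps_k=1/(k+8)$, they show that the run ends or satisfies \eqref{trigger} within $O(\ln((K_1+8)/\nu))$ iterations after $K_1$. So Theorem~\ref{thm:count} also covers the schedule of \cite[Algorithm~1]{GBH}, with a term of this order in place of $68\Lambda$.

For comparison, bounds of perceptron type are of order $D^2/\delta^2$. The rates for cCRM in \cite{cCRM,GBH} are local and depend on an error-bound constant, which can vanish as $\delta\to0$. Liu and Grimmer \cite{LG} obtain accelerated rates on smooth and strongly convex sets by a different method, which uses gauges and a known interior point of each set. The lower bounds below concern only the iteration \eqref{iter}.

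\section{Worst-case examples}\label{sec:examples}

Our main example lifts the classical zigzag of the relaxation method around a narrow wedge \cite{Goffin} to three dimensions. Fix $0<\sigma\le1/2$ and $\vartheta\in(0,\pi/2)$ such that $s:=\sin\vartheta$ satisfies $s^2\le1/8$. The unit vectors $a_\pm=(s,\pm\cos\vartheta)$ satisfy $\ip{a_+}{a_-}=-c$, where $c=1-2s^2\ge3/4$. In $\R^2\times\R$, define
\[
X_\pm=\{(u,h):\sigma\ip{a_\pm}{u}\le h\},\qquad X=X_+\cap X_-,\qquad Y=\{(u,h):h\le0\}.
\]
The point $\widehat x=(-1,0,-\sigma s/2)$ is interior to $X\cap Y$. We start from $z^0=(\cos\vartheta,s,0)$.

\subsection{Normal cones of dimension three}

\begin{theorem}[Infinite runs in $\R^3$]\label{thm:inf}
For every sequence $(\eps_k)$ in $[0,1/8]$, the run on the ordered pair $X,Y$ and the run on the three halfspaces $X_+,X_-,Y$ coincide and are infinite.
\end{theorem}

\begin{proof}
We show by induction that $z^k=(u^k,0)$, where $g_k=\max_\pm\ip{a_\pm}{u^k}$ and $g_k'=\min_\pm\ip{a_\pm}{u^k}$ satisfy
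\begin{equation}\label{inv}
g_k>0,\qquad -g_k/2\le g_k'\le0 .
\end{equation}
Initially $g_0=2s\cos\vartheta$ and $g_0'=0$. By symmetry, suppose that $g_k=\ip{a_+}{u^k}$.

First compute the points \eqref{points} for the pair $X_+,Y$. Both $x$ and $p$ have the form $(u,\sigma\ip{a_+}{u})$ with $u=u^k-(1-\gamma)g_ka_+$. Here $\gamma=(1+\sigma^2)^{-1}$ for $x$ and $\gamma=(1+\sigma^2)^{-2}$ for $p$. In both cases $\gamma\ge16/25$, so
\begin{equation}\label{gap}
\ip{a_+-a_-}{u}=\gamma g_k-g_k'-c(1-\gamma)g_k\ge(2\gamma-1)g_k\ge g_k/4 .
\end{equation}
Thus $x,p\in X$, and the step is unchanged when $X_+$ is replaced by $X$. Among the three halfspaces, $z^k$ violates only $X_+$ and $x$ violates only $Y$, so the most violated distance control selects this same step.

By Lemma~\ref{lem:step} and \eqref{tangent}, $t^k$ is the projection of $w^k$ onto the line $\{(u,0):\ip{a_+}{u}=0\}$. Hence $t^k=(u^k-g_ka_+,0)$ and $u^{k+1}=u^k-\lambda_kg_ka_+$. It follows that
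\begin{equation}\label{rec}
g_{k+1}=g_k'+\lambda_kc\,g_k\ge g_k/4,\qquad g_{k+1}'=-\eps_kg_k\ge-g_{k+1}/2 .
\end{equation}
So \eqref{inv} persists, and no iterate belongs to $X$.
\end{proof}

The dimension bound in Theorems~\ref{thm:two} and~\ref{thm:many} is therefore optimal, and smoothness of only one of two sets is not enough. Note that \eqref{rec} also holds for $\eps_k=0$, so the convergence on these three halfspaces is not superlinear. The superlinear statements in \cite[Section~4.4]{ScCRM} and \cite[Theorem~7]{GBH} thus need a further hypothesis when $m\ge3$. We have not used them.

The planar sequence $(u^k)$ marks two more limits of the results. First, take two copies of each halfplane $\ip{a_\pm}{u}\le0$, list the two kinds alternately, and pair each set with its copy. Cyclic control then generates $(u^k)$, so Theorem~\ref{thm:many} does not extend to almost cyclic control. Second, PRScCRM with $\eta_k=0$ generates $(u^k)$ on the two halfplanes, because it replaces a satisfied constraint by the whole space. That algorithm does need its perturbation.

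\subsection{Lower bounds for smooth sets}

\begin{theorem}[Sharpness of the iteration bound]\label{thm:lower}
Let $D>\delta>0$, $\rho\ge2\delta$, and $\kappa=D^2/(\rho\delta)$. Consider pairs of sets with rolling radius $\rho$ whose intersection contains a ball of radius $\delta$ centered at distance $D$ from $z^0$.
\begin{itemize}
\item[A)] If $\kappa\ge864$, there is such an instance in $\R^3$ with $K\ge\kappa/972$ for every sequence $(\eps_k)$ in $[0,1/8]$.
\item[B)] There is such an instance in $\R$ with $K\ge\ln(D/(3\delta))/\ln(1/\eps)$ for every constant sequence $\eps_k=\eps\in(0,1/8]$.
\end{itemize}
Hence, for fixed $\eps\in(0,1/8]$, the worst-case length is of exact order $1+\kappa+\ln(D/\delta)$.
\end{theorem}

\begin{proof}
A) We round the edge of $X$. Put $\rho=s/(9\sigma)$ and $\delta=\sigma s/3$; the prescribed values will be matched at the end. With $n_\pm=(\sigma a_\pm,-1)/\sqrt{1+\sigma^2}$, define
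\[
X_\rho=\{z:\ip{n_+}{z}\le-\rho,\ \ip{n_-}{z}\le-\rho\}+B(0,\rho).
\]
This set has rolling radius $\rho$ and is contained in $X$. A point $z=(u,\sigma\ip{a_+}{u})$ belongs to $X_\rho$ if $\ip{n_-}{z-\rho n_+}\le-\rho$, that is, if
\[
\ip{a_+-a_-}{u}\ge\rho\sigma(1+c)/\sqrt{1+\sigma^2}.
\]
By \eqref{gap} and symmetry, the points $x^k$ and $p^k$ of Theorem~\ref{thm:inf} belong to $X_\rho$ whenever $g_k\ge8\rho\sigma=8s/9$. As long as this holds, the run on $X_\rho,Y$ coincides with the run on $X,Y$.

Let $S_k=g_k+g_k'$. By \eqref{inv} and \eqref{rec}, $S_k\le g_k\le2S_k$ and
\[
S_{k+1}=S_k-2\lambda_ks^2g_k\ge\bigl(1-\tfrac92s^2\bigr)S_k .
\]
For $k\le1/(9s^2)$, Bernoulli's inequality gives $g_k\ge S_0/2=s\cos\vartheta\ge8s/9$. Hence $K>1/(9s^2)$.

Next, $X_\rho$ contains the upward translate of $X$ by $\rho(\sqrt{1+\sigma^2}-1)\le\sigma s/18$. The point $\widehat x$ lies in this translate, at distance at least $(\frac12-\frac1{18})\sigma s/\sqrt{1+\sigma^2}\ge\delta$ from its boundary. So $B(\widehat x,\delta)\subseteq X_\rho\cap Y$. Also
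\[
D^2=2+2\cos\vartheta+\sigma^2s^2/4\in[3,4].
\]
Thus $\kappa=27D^2/s^2\le108/s^2$, and $K\ge\kappa/972$.

Finally, $\rho/\delta=1/(3\sigma^2)$ takes every value in $[2,\infty)$. For fixed $\sigma$, the quantity $\kappa$ is continuous in $s$, is at most $864$ at $s^2=1/8$, and tends to infinity as $s\to0$. A suitable choice of $\sigma$ and $s$, followed by a dilation, gives the prescribed triple $(D,\rho,\delta)$.

\medskip
B) Take $C_1=(-\infty,\delta]$, $C_2=[-\delta,\infty)$, and $z^0=D$. Here $t^k=P_C(z^k)$, so $d_{k+1}=\max\{0,\eps d_k-2\delta\}$. Then $d_{k+1}+3\delta\ge\eps(d_k+3\delta)$, and $d_K=0$ forces $3\delta\ge\eps^KD$.

The last assertion follows from A), B), $K\ge1$, and Theorem~\ref{thm:count}.
\end{proof}

\section{Conclusions}\label{sec:concl}

When the feasible set has interior points, over-relaxation alone makes cCRM finite on two smooth sets. For arbitrary sets, and for the successive method under the most violated distance control, the only obstruction is a limit point whose normal cone has dimension at least three. For two sets of class $C^{1,\alpha}$ we characterized the relaxation sequences that guarantee termination. For two sets with a rolling ball we found the worst-case order of the number of iterations.

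Three questions remain open. We do not know whether Theorem~\ref{thm:many} holds for the most violated function value control, or whether the factor $\bar\rho/\rho$ in Theorem~\ref{thm:count} is optimal. It would also be useful to have an angle condition, in the spirit of \cite{Goffin}, that decides termination at points where three or more constraints are active.

\end{document}
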